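# The exact order of approximation operators with sigmoidal functions and multiple inputs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation; Sigmoidal function; Neural network operators; Ridge functions; Lower bounds

**Abstract.** We determine how well a network with one hidden layer and $d\ge2$ inputs can approximate when its coefficients are formed from few samples of the target. Consider operators with $n$ fixed logistic neurons whose coefficients use $W$ samples altogether, counted with repetition. On the Hölder ball of order $r>0$ on a cube, their best worst-case $L_2$ error has the exact order $n^{-r/d}+W^{-r/(2d-1)}$. In the uniform norm the lower bound is the same, and the upper bound holds with $W/\log W$ in place of $W$. The lower bound is valid for all locally bounded Borel activation functions and for nonlinear coefficient rules. In particular, if every coefficient is a multiple of one sample, the best order in $L_2$ is $n^{-r/(2d-1)}$. If each unit is a product of $k\le d$ logistic functions, this exponent becomes $r/(2d-k)$, up to logarithmic factors.

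## 1. Introduction

A sigmoidal function is a function on the real line that tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The standard example is the logistic function

$$s(t)=\frac1{1+e^{-t}}.$$

Chen and Cao [1] showed that the integer translates of $\phi(t)=\frac12(s(t+1)-s(t-1))$ form a partition of unity. They then approximated a continuous function on $[-1,1]$, extended beyond the endpoints, by finite sums

$$\sum_j f(j/n)\,\phi(nx-j). \tag{1.1}$$

This is a network with one hidden layer that needs no training, because the coefficient of each neuron is $\pm\frac12$ times one value of $f$. They posed the problem of extending the method to several inputs. The familiar multivariate operators [2,3] replace $\phi$ by a product of $d$ such functions, and so are no longer sums of neurons $s(a\cdot x+b)$.

The purpose of this paper is to solve the problem for sums of neurons, with matching upper and lower estimates. We count both the number $n$ of neurons and the number $W$ of *connections*, that is, of pairs consisting of a neuron and a sample on which its coefficient depends.

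The first main result is Theorem 3 in Section 3. For fixed logistic neurons, $d\ge2$ inputs and Hölder smoothness $r$, the best error has the order

$$n^{-r/d}+W^{-r/(2d-1)},$$

exactly in $L_2$ and up to a logarithmic factor in the uniform norm. Thus the method (1.1) does extend, but its best exponent is $r/(2d-1)$. To reach the classical exponent $r/d$, an average coefficient must use at least a constant times $n^{1-1/d}$ samples.

The second main result is Theorem 4 in Section 4. It shows that the exponent $r/(2d-1)$ cannot be improved even if each neuron chooses its activation function and all its weights from a bounded number of samples. Theorem 5 shows that single-sample operators with product units need all $d$ factors to reach the exponent $r/d$.

## 2. The localization of ridge functions and the translates of the logistic function

Let $\Omega=[-1,1]^d$, and let $\|\cdot\|_p$ be the norm of $L_p(\Omega)$. We write $\hat F(\xi)=\int F(x)e^{-\mathrm i\xi\cdot x}dx$. Throughout, $r>0$ is fixed and $q$ is the least integer with $2q>r$. Positive constants $c,C$ depend only on $d$ and $r$, and $C_N$ may also depend on $N$.

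For $1\le k\le d$, a *ridge function of rank $k$* is a locally bounded Borel function on $\mathbb R^d$ that depends only on the orthogonal projection of $x$ onto a $k$-dimensional subspace, called its *direction space*. A neuron has rank $1$, and a product of $k$ neurons has rank $k$.

Fix a real $B\in C^\infty(\mathbb R^d)$, supported in $|x|\le\frac12$, with $\int B^2=1$. Put $B_y(x)=h^{-d/2}B((x-y)/h)$. The first theorem says that a short sum of ridge functions is nearly orthogonal to a small bump, whatever cancellation occurs in the sum. Its proof combines the orthogonal expansion of ridge functions on a ball [4,5] with averaging over translations, a device used by Borwein and Erdélyi [6] for finite-dimensional spaces.

**Theorem 1.** *Let $0<h\le\frac12$ and $|y|\le\frac14$. If $w$ is a sum of $t$ ridge functions of rank $k$, then*

$$\langle w,B_y\rangle^2\le C\,t\,h^{d-k}\,\|w\|_2^2 .$$

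**Proof.** Let $\mathbb B$ be the ball $|x|\le\frac12$. Let $\mathcal V$ be the space of all sums of ridge functions with the same $t$ direction spaces as $w$. It is translation invariant. Denote its closure in $L_2(\mathbb B)$ by $X$, and the orthogonal projection of $L_2(\mathbb B)$ onto the polynomials of degree at most $D$ by $\Pi_D$.

For a direction space $E$, write $x=(x',x'')\in E\times E^\perp$. The orthogonal projection onto the functions of $x'$ is the average over $|x''|^2\le\frac14-|x'|^2$. It sends $x'^\alpha x''^\gamma$ to zero if $|\gamma|$ is odd, and to a multiple of $x'^\alpha(\frac14-|x'|^2)^{|\gamma|/2}$ otherwise. This self-adjoint operator therefore preserves the range of $\Pi_D$, and so commutes with $\Pi_D$. Consequently

$$\Pi_DX\subset X,\qquad \dim\Pi_DX\le t(D+1)^k .$$

Put $D_j=2^j\lceil1/h\rceil$. Then $X$ is the orthogonal sum of $X_0=\Pi_{D_0}X$ and the spaces $X_j=(\Pi_{D_j}-\Pi_{D_{j-1}})X$, $j\ge1$.

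Let $\gamma$ have $L_2$ norm one on $|z|\le\frac14$, and set $\Gamma=\int\gamma(z)B_z\,dz$. By Young's inequality, $\Gamma$ has $L_2$ norm at most $Ch^{d/2}$ and Sobolev $H^d$ norm at most $Ch^{-d/2}$. Jackson's theorem gives

$$\|\Gamma-\Pi_D\Gamma\|_{L_2(\mathbb B)}\le C(Dh)^{-d}h^{d/2}.$$

Hence $|\langle\Gamma,e\rangle|\le C2^{-jd}h^{d/2}$ for every unit vector $e\in X_j$, $j\ge0$. Taking the supremum over $\gamma$, we get

$$\int_{|z|\le1/4}\langle e,B_z\rangle^2dz\le C2^{-2jd}h^d .$$

Let $\Pi$ be the orthogonal projection onto $X$. Summation over orthonormal bases of the $X_j$ yields

$$\int_{|z|\le1/4}\|\Pi B_z\|^2dz\le C\sum_{j\ge0}t\,(2^j/h)^k\,2^{-2jd}h^d\le Cth^{d-k}.$$

So $\|\Pi B_z\|^2\le Cth^{d-k}$ for some $|z|\le\frac14$. The function $\tilde w=w(\cdot+y-z)$ belongs to $\mathcal V$, and its norm in $L_2(\mathbb B)$ is at most $\|w\|_2$. Since $\langle w,B_y\rangle=\langle\tilde w,\Pi B_z\rangle$, the theorem follows. □

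We next represent a band-limited function by translates of the logistic function. Fix an even $\eta_0\in C^\infty(\mathbb R)$ with $0\le\eta_0\le1$, equal to $1$ on $[-\frac54,\frac54]$ and to $0$ outside $[-\frac74,\frac74]$. For an integer $\mu\ge2$, let $\eta$ be the convolution of $\eta_0$ with $\mu$ copies of the uniform probability density on $[-\frac1{4\mu},\frac1{4\mu}]$ (cf. [7, Section 1.3]). Then $\eta=1$ on $[-1,1]$, $\eta=0$ outside $[-2,2]$, and

$$|\eta^{(N)}|\le C_N\quad(N\ge0),\qquad|\eta^{(N)}|\le(4\mu)^N\quad(N\le\mu). \tag{2.1}$$

The function $\beta(\tau)=\eta(\tau)-\eta(2\tau)$ is supported in $\frac12\le|\tau|\le2$. Define real even Schwartz functions $K$ on $\mathbb R^d$ and $g$ on $\mathbb R$ by

$$\hat K(\xi)=|\xi|^{-2q}\beta(|\xi|),\qquad \hat g(\tau)=\frac{|S^{d-1}|}{2(2\pi)^{d-1}}\,|\tau|^{d-1-2q}\beta(\tau).$$

Fourier inversion in polar coordinates shows that

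$$K(z)=\int_{S^{d-1}}g(\theta\cdot z)\,d\theta, \tag{2.2}$$

where $d\theta$ is the uniform probability measure.

For $\lambda\ge1$, we use in place of $\phi$ the following combination of $d+2$ neurons:

$$\psi_\lambda(t)=\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}\,s\Big(\frac{t+(d+1)/2-j}{\lambda}\Big).$$

Since $s'$ has Fourier transform $\pi\tau/\sinh\pi\tau$, we have $\psi_\lambda=\Psi^{(d)}$, where

$$\hat\Psi(\tau)=\frac{\pi\lambda\tau}{\sinh\pi\lambda\tau}\Big(\frac{\sin(\tau/2)}{\tau/2}\Big)^{d+1}. \tag{2.3}$$

**Theorem 2.** *For $\lambda,T\ge1$ there are a real function $v$, supported in $[-2T,2T]$, and a number $\epsilon\ge0$ such that*

$$\mathcal R(t,y):=\frac12\sum_{u\in\frac12\mathbb Z}v(u-y)\,\psi_\lambda(t-u)-g(t-y)$$

*has the following properties, with constants independent of $\mu,\lambda,T$.*

(a) *For every $N$ we have $\epsilon\le Ce^{-7\lambda}+C_Ne^{9\lambda}T^{-N}$. If $T=36\mu$, then $\epsilon\le C(e^{-7\lambda}+e^{9\lambda-\mu})$.*

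(b) *$|\mathcal R(t,y)|\le C\epsilon$ for all $t,y$.*

(c) *Let $d\ge2$ and $R\ge1$. Let $\theta_1,\dots,\theta_M$ be unit vectors such that every spherical cap of radius $\delta\ge1/R$ contains at most $CM\delta^{d-1}$ of them. Let $z_\nu$ be points of the ball $|z|\le R$, with at most $J$ in any unit cube. Then for all real $\rho_\nu$,*

$$\Big\|\frac1M\sum_l\sum_\nu\rho_\nu\,\mathcal R(\theta_l\cdot z,\theta_l\cdot z_\nu)\Big\|_{L_2(|z|\le R)}\le C\epsilon\Big(J\sum_\nu\rho_\nu^2\Big)^{1/2}.$$

**Proof.** Put $\|U\|_*=\max_{j\le2d}\sup_t(1+t^2)|U^{(j)}(t)|$. Define $V,V_T,\tilde\Psi$ by

$$\hat V=\frac{\hat g}{(\mathrm i\tau)^{2d}\hat\Psi},\qquad V_T(t)=V(t)\eta_0(t/T),\qquad\widehat{\tilde\Psi}(\tau)=\hat\Psi(\tau)\eta_0(\tau/4),$$

and set

$$v=V_T^{(d)},\qquad\epsilon=\|\Psi-\tilde\Psi\|_*\|V\|_*+\|\Psi\|_*\|V_T-V\|_* .$$

The function $u\mapsto\tilde\Psi^{(d)}(t-u)V^{(d)}(u-y)$ has spectrum in $[-9,9]$ and integral $g(t-y)$. As $9<4\pi$, Poisson's formula shows that half its sum over $\frac12\mathbb Z$ equals $g(t-y)$. Therefore

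$$\mathcal R(t,y)=\frac12\sum_u\Big[(\Psi-\tilde\Psi)^{(d)}(t-u)\,V^{(d)}(u-y)+\Psi^{(d)}(t-u)\,(V_T-V)^{(d)}(u-y)\Big]. \tag{2.4}$$

This proves (b).

For (a), note that $\Psi$ is the convolution of $\lambda^{-1}s'(\cdot/\lambda)$ with a fixed B-spline, so $\|\Psi\|_*\le C\lambda$. The spectrum of $\Psi-\tilde\Psi$ lies in $|\tau|\ge5$. Hence (2.3) gives

$$\|\Psi-\tilde\Psi\|_*\le C\lambda^3e^{-5\pi\lambda}\le Ce^{-15\lambda}.$$

For $j\le2d$, the function $\tau^j\hat V$ is $\beta$ times a function that is holomorphic, and bounded by $Ce^{8\lambda}$, in the $\frac14$-neighbourhoods of $[\frac12,2]$ and $[-2,-\frac12]$. By Cauchy's estimates, Leibniz's rule and (2.1), its $N$th derivative is bounded by $C_Ne^{8\lambda}$, and its $\mu$th derivative by $Ce^{8\lambda}(12\mu)^\mu$. Integration by parts gives

$$|V^{(j)}(t)|\le e^{8\lambda}\min\big\{C_N(1+|t|)^{-N},\ C(12\mu/|t|)^\mu\big\}.$$

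Thus $\|V\|_*\le Ce^{8\lambda}$ and $\|V_T-V\|_*\le C_Ne^{8\lambda}T^{-N}$. For $T=36\mu$ we also get $\|V_T-V\|_*\le Ce^{8\lambda}\mu^23^{-\mu}\le Ce^{8\lambda-\mu}$. This proves (a).

For (c), give arrays $\mathbf c=(c_{lu})$ the Hilbert norm $\|\mathbf c\|^2=M^{-1}\sum_{l,u}c_{lu}^2$. For $\|U\|_*<\infty$, define

$$\mathcal S_U\mathbf c(z)=\frac1M\sum_lU_l^{(d)}(\theta_l\cdot z),\qquad U_l=\sum_uc_{lu}U(\cdot-u).$$

With $a_l^2=\sum_uc_{lu}^2$, Schur's test gives $\|U_l^{(j)}\|_{L_2(\mathbb R)}\le C\|U\|_*a_l$ for $j\le2d$. We claim that

$$\|\mathcal S_U\mathbf c\|_{H^d(|z|\le R+\sqrt d)}\le C\|U\|_*\|\mathbf c\|. \tag{2.5}$$

Let $\chi\ge0$ be a fixed smooth function with compact support, equal to $1$ on $|z|\le1+\sqrt d$. For $0\le j\le d$, consider

$$I_{ll'}=\int U_l^{(d+j)}(\theta_l\cdot z)\,U_{l'}^{(d+j)}(\theta_{l'}\cdot z)\,\chi(z/R)\,dz .$$

Cauchy's inequality gives $|I_{ll'}|\le CR^{d-1}\|U\|_*^2a_la_{l'}$. Let $\alpha_{ll'}$ be the angle between the two directions. If $\sin\alpha_{ll'}\ne0$, choose a unit vector orthogonal to $\theta_{l'}$ whose inner product with $\theta_l$ is $\sin\alpha_{ll'}$. Integrate by parts $d$ times along it. Every derivative falls on $\chi(z/R)$, so the bound gains the factor $(R\sin\alpha_{ll'})^{-d}$. The hypothesis on caps implies

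$$\sum_{l'}\min\{1,(R\sin\alpha_{ll'})^{-d}\}\le C\sum_{i\ge0}2^{-id}M(2^i/R)^{d-1}\le CMR^{1-d}.$$

Hence $M^{-2}\sum_{l,l'}|I_{ll'}|\le C\|U\|_*^2\|\mathbf c\|^2$. This bounds the derivatives of order $j$ in (2.5), and proves the claim.

By (2.5) and Sobolev's inequality on unit cubes,

$$\sum_\nu|\mathcal S_U\mathbf c(z_\nu)|^2\le CJ\|U\|_*^2\|\mathbf c\|^2 .$$

Apply this to the reflection of $U$ and take adjoints. It follows that the array $c_{lu}=\sum_\nu\rho_\nu U^{(d)}(u-\theta_l\cdot z_\nu)$ has norm at most $C\|U\|_*(J\sum\rho_\nu^2)^{1/2}$. Combining this estimate with (2.5) for each of the two terms of (2.4) gives (c). □

## 3. The approximation operators of neural networks

The operators studied in this section have the form

$$Gf(x)=\sum_{j=1}^nc_j(f)\,\sigma(a_j\cdot x+b_j),\qquad x\in\Omega. \tag{3.1}$$

The activation function $\sigma$ is locally bounded and Borel. The weights $a_j\in\mathbb R^d$ and thresholds $b_j\in\mathbb R$ do not depend on $f$, and a neuron may be repeated. Each $c_j(f)$ is an arbitrary function of the values of $f$ on a fixed finite set $S_j\subset\Omega$. The number of connections is $\sum_j|S_j|$. It measures dependence on the data, and is not a count of arithmetic operations.

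The density of sigmoidal networks goes back to Cybenko [8] and others, and the number of neurons needed for a given accuracy has been studied since Barron [9]. For smoothness $r$, Mhaskar [10] obtained the order $n^{-r/d}$ with logistic neurons and linear coefficient functionals; see also Petrushev [5]. Maiorov and Meir [11] showed that free logistic weights can gain at most a logarithmic factor. Optimal Sobolev rates with prescribed hidden layers were recently obtained by Fu and Wang [12] and by Li, Mao and Xu [13]. Liu, Mao and Xu [14] treat coefficients computed from samples by least squares. These results do not restrict the amount of data that enters a coefficient. The operators of Anastassiou [2] and of Costarelli and Spigler [3] use one sample per unit, but their units are products.

The closest earlier results known to us are those of Chui, Li and Mhaskar [15,16], who found limits to localized approximation with one hidden layer. In [16], a spline-like localization requirement is shown to rule out $O(\varepsilon^{-d}\log(1/\varepsilon))$ neurons for mean accuracy $\varepsilon$ on a first-order Sobolev class. That requirement differs from ours, and under it $O(\varepsilon^{-d-\delta})$ neurons suffice for every $\delta>0$. Lower bounds for the ridge approximation of radial functions [17,18] are related to Theorem 1. Our construction discretizes the Radon inversion formula, whose use for networks goes back to [19]; see also [20].

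Write $r=r_0+\alpha$ with $r_0$ an integer and $0<\alpha\le1$. Let $\Lambda^r$ be the set of functions on $\Omega$ whose derivatives of order at most $r_0$ are bounded by $1$, and whose derivatives of order $r_0$ are $\alpha$-Hölder with constant $1$. Put

$$E_p(n,W;\sigma)=\inf_G\sup_{f\in\Lambda^r}\|f-Gf\|_p,$$

where $G$ ranges over the operators (3.1) with at most $n$ neurons and at most $W$ connections.

**Theorem 3.** *Let $d\ge2$, $r>0$ and $n,W\ge2$. For every locally bounded Borel function $\sigma$ and $2\le p\le\infty$,*

$$E_p(n,W;\sigma)\ge c\big(n^{-r/d}+W^{-r/(2d-1)}\big). \tag{3.2}$$

*For the logistic function,*

$$E_2(n,W;s)\le C\big(n^{-r/d}+W^{-r/(2d-1)}\big), \tag{3.3}$$

$$E_\infty(n,W;s)\le C\big(n^{-r/d}+(W/\log W)^{-r/(2d-1)}\big). \tag{3.4}$$

*Both upper bounds are attained by linear operators that use samples on a uniform grid in $\Omega$.*

Suppose that each coefficient may use at most $m$ samples. Then $W\le nm$. Conversely, a linear operator with $n/2$ neurons and $nm/2$ connections can be put in this form by splitting each neuron into $\lceil|S_j|/m\rceil$ copies. So the exact order in $L_2$ for logistic neurons is

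$$n^{-r/d}+(nm)^{-r/(2d-1)} .$$

The case $m=1$ covers the direct analogues of (1.1),

$$Gf(x)=\sum_{j=1}^n\gamma_jf(x_j)\,s(a_j\cdot x+b_j). \tag{3.5}$$

For Lipschitz functions, accuracy $\varepsilon$ in $L_2$ thus requires, and is achieved with, a number of such terms of order $\varepsilon^{-(2d-1)}$. The exponents $d$ and $2d-1$ coincide only for $d=1$, so the obstruction cannot be seen with one input.

The lower bound (3.2) is proved in Section 4. We now prove (3.3) and (3.4). Let $L$ be an integer larger than a suitable constant, and choose integers $I,\mu$ by

$$L^{1+r}\le2^I<2L^{1+r},\qquad\mu=\big\lceil10\,(2q(1+r)+d)\log L\big\rceil .$$

Then

$$2^{2qI}L^de^{-\mu/10}\le C. \tag{3.6}$$

**Step 1. Extension and differences.** We extend $f$ by the reflection method of Hestenes [21]. Choose $\alpha_j$ with $\sum_{j=1}^{2q}\alpha_j(-j)^l=1$ for $0\le l<2q$. In one variable, put

$$f(1+t)=\sum_j\alpha_jf(1-jt),\qquad0<t\le1/q,$$

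and do likewise at $-1$. Apply this in each variable in turn, and multiply by a fixed smooth cutoff equal to $1$ on $\Omega$. We obtain an extension $F$, supported in $[-2,2]^d$, with $\sup|F|\le C\|f\|_\infty$. If $f\in\Lambda^r$, its Hölder norm of order $r$ on $\mathbb R^d$ is at most $C$. For $\nu\in\mathbb Z^d$, the value $F(\nu/L)$ is a linear combination of at most $(2q)^d$ values of $f$ on $\Omega\cap L^{-1}\mathbb Z^d$.

By truncating the expansion of $t^2$ in powers of $\sin^2(t/2)$, choose an even real trigonometric polynomial $P_0(t)=t^2+O(t^{2q+2})$. Put

$$P(\xi)=\Big(\sum_{l=1}^dP_0(\xi_l)\Big)^q=\sum_{j\in\mathbb Z^d}p_je^{-\mathrm ij\cdot\xi},\qquad\rho_\nu=\sum_jp_jF\Big(\frac{\nu-j}L\Big).$$

Then $P(\xi)=|\xi|^{2q}+O(|\xi|^{4q})$, so this difference operator annihilates polynomials of degree less than $2q$. Consequently $\|\rho\|:=\max_\nu|\rho_\nu|$ satisfies

$$\|\rho\|\le C\|f\|_\infty,\qquad\text{and}\qquad\|\rho\|\le CL^{-r}\ \text{ for }f\in\Lambda^r. \tag{3.7}$$

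Each $\rho_\nu$ uses at most $C$ samples. It vanishes unless $|\nu|_\infty\le3L$, and we keep only these indices.

**Step 2. A quasi-interpolation operator.** Define

$$Qf(x)=\sum_{i=0}^I2^{(2q-d)i}\sum_\nu\rho_\nu K\big(2^{-i}(Lx-\nu)\big).$$

The sum over $i$ telescopes on the Fourier side. Thus $Qf(x)=\sum_\nu F(\nu/L)\Phi_I(Lx-\nu)$, where

$$\hat\Phi_I(\xi)=P(\xi)|\xi|^{-2q}\big(\eta(|\xi|)-\eta(2^{I+1}|\xi|)\big).$$

Let $\hat\Phi=P(\xi)|\xi|^{-2q}\eta(|\xi|)$. Then $|\Phi-\Phi_I|\le C2^{-Id}$. Replacing $\Phi_I$ by $\Phi$ therefore changes $Qf$ by at most $CL^d2^{-Id}\|f\|_\infty\le CL^{-r}\|f\|_\infty$.

For $\xi\neq0$ we have

$$\hat\Phi(\xi)=\eta(|\xi|)+\sum_{i\ge0}\beta(2^i|\xi|)\big(P(\xi)|\xi|^{-2q}-1\big).$$

The $i$th term is supported in $|\xi|\le2^{1-i}$, and its derivatives of order $N$ are bounded by $C_N2^{(N-2q)i}$. Its inverse transform is therefore at most $C2^{-(2q+d)i}(1+2^{-i}|z|)^{-d-2q-1}$. Summing over $i$ gives

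$$|\Phi(z)|\le C(1+|z|)^{-d-2q}.$$

Moreover, $\hat\Phi=1+O(|\xi|^{2q})$, and $\hat\Phi$ vanishes for $|\xi|\ge2$. Poisson's formula shows that $\sum_\nu(z-\nu)^\gamma\Phi(z-\nu)$ equals $1$ for $\gamma=0$ and $0$ for $0<|\gamma|<2q$. Since $r<2q$, Taylor's formula for $F$ at $x$ now gives

$$\|Qf\|_\infty\le C\|f\|_\infty,\qquad\text{and}\qquad\|f-Qf\|_\infty\le CL^{-r}\ \text{ for }f\in\Lambda^r. \tag{3.8}$$

**Step 3. The choice of directions.** We use the following theorem of Bondarenko, Radchenko and Viazovska [22]. For each $D\ge1$ there are $M\asymp D^{d-1}$ points on $S^{d-1}$, at mutual distances at least $c/D$, whose mean integrates all polynomials of degree at most $D$ exactly.

Put $R_i=1+4\sqrt d\,2^{-i}L$ and $D_i=\lceil15R_i\rceil+\mu$. Let $\theta_{il}$, $1\le l\le M_i$, be such points for $D=D_i$. They satisfy the hypothesis on caps in Theorem 2(c) with $R=R_i$.

Since $|g^{(j)}|\le C2^j$, the Taylor polynomial of $g$ of degree $D_i-1$ has error at most

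$$C(2R_i)^{D_i}/D_i!\le Ce^{-D_i}$$

on $[-R_i,R_i]$. By (2.2),

$$\Big|K(z)-\frac1{M_i}\sum_lg(\theta_{il}\cdot z)\Big|\le Ce^{-\mu},\qquad|z|\le R_i .$$

Let $Q'f$ be obtained from $Qf$ by replacing $K$ at each level with this mean. Then (3.6) gives

$$\|Qf-Q'f\|_\infty\le C\|\rho\|. \tag{3.9}$$

**Step 4. The network.** Given $\lambda_i,T_i\ge1$, let $v_i,\epsilon_i,\mathcal R_i$ be supplied by Theorem 2. Define

$$G_Lf(x)=\sum_{i=0}^I\sum_{l=1}^{M_i}\sum_{u\in\frac12\mathbb Z}c_{ilu}(f)\,\psi_{\lambda_i}\big(2^{-i}L\,\theta_{il}\cdot x-u\big),$$

$$c_{ilu}(f)=\frac{2^{(2q-d)i}}{2M_i}\sum_\nu\rho_\nu\,v_i\big(u-2^{-i}\theta_{il}\cdot\nu\big).$$

This is a linear operator of the form (3.1), and

$$G_Lf-Q'f=\sum_{i=0}^I\frac{2^{(2q-d)i}}{M_i}\sum_{l,\nu}\rho_\nu\,\mathcal R_i\big(2^{-i}L\,\theta_{il}\cdot x,\ 2^{-i}\theta_{il}\cdot\nu\big). \tag{3.10}$$

For the uniform norm, take $\lambda_i=\mu/10$ and $T_i=36\mu$. Then $\epsilon_i\le Ce^{-\mu/10}$. Theorem 2(b) and (3.6) give $\|G_Lf-Q'f\|_\infty\le C\|\rho\|$. Together with (3.7)–(3.9), this proves

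$$\|G_Lf\|_\infty\le C\|f\|_\infty,\qquad\sup_{f\in\Lambda^r}\|f-G_Lf\|_\infty\le CL^{-r}. \tag{3.11}$$

For the $L_2$ norm, take $\lambda_i=q(i+1)$ and $T_i=2^{i/(2+2r)}$. Theorem 2(a), with a sufficiently large fixed $N$, gives $\epsilon_i\le C2^{-(2q+1)i}$. Apply Theorem 2(c) with $z=2^{-i}Lx$, $z_\nu=2^{-i}\nu$ and $J\le C2^{id}$. The $i$th term of (3.10) then has $L_2(\Omega)$ norm at most

$$C\,2^{(2q-d)i}\,(2^i/L)^{d/2}\,\epsilon_i\,(2^{id}L^d)^{1/2}\,\|\rho\|\le C2^{-i}\|\rho\| .$$

Summing over $i$ and using (3.7)–(3.9), we obtain $\sup_{f\in\Lambda^r}\|f-G_Lf\|_2\le CL^{-r}$.

**Step 5. Counting.** In both cases $\mu$ and $T_i$ are at most $CL^{1/2}$. Only thresholds with $|u|\le R_i+2T_i$ occur. The number of neurons is thus at most

$$C\sum_{i=0}^IM_i(R_i+T_i)\le C\sum_{i=0}^I(2^{-i}L+L^{1/2})^d\le CL^d .$$

At level $i$, each $\rho_\nu$ enters at most $CM_iT_i$ coefficients. The number of connections is therefore at most

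$$CL^d\sum_{i=0}^IM_iT_i\le CL^d\sum_{i=0}^I(2^{-i}L+\mu)^{d-1}T_i. \tag{3.12}$$

Since $d\ge2$, this is $O(L^{2d-1})$ for the $L_2$ choice and $O(L^{2d-1}\log L)$ for the uniform choice.

Finally, take $L$ to be the integer part of a small multiple of $\min\{n^{1/d},W^{1/(2d-1)}\}$, with $W/\log W$ in place of $W$ in the uniform case. If this $L$ is below the constant required above, the zero operator suffices. This proves (3.3) and (3.4). □

**Remark 1.** Take $r=1$, and let $\omega$ be the modulus of continuity. Approximating $f$ by a Lipschitz function in (3.11) gives the Jackson type estimate

$$\|f-G_Lf\|_\infty\le C\big(\omega(f,1/L)+\|f\|_\infty/L\big),\qquad f\in C(\Omega).$$

**Remark 2.** For each $d\ge2$ and $r>0$, there is an analytic increasing sigmoidal function for which the operators (3.5) have the exact order $n^{-r/(2d-1)}$ in the uniform norm. Indeed, use $\eta_0$ in place of $\eta$, so that $g$ does not depend on $L$. Steps 1–3 remain valid. For small $\delta>0$, the function

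$$\sigma(t)=\tfrac12+\tfrac1\pi\arctan t+\delta g(t)$$

is increasing and sigmoidal, and $2\delta g(t)=\sigma(t)+\sigma(-t)-1$. Hence $Q'$ itself has the form (3.5), with $\sigma$ in place of $s$ and $O(L^{2d-1})$ terms. We do not know whether the logarithm in (3.4) is necessary for the logistic function.

## 4. The operators with variable weights and product units

We now allow each unit to be any ridge function of rank $k$ that is chosen from the samples available to it.

**Theorem 4.** *Let $1\le k\le d$, $r>0$ and $W\ge1$. Let $Gf=\sum_jw_j(f)$ be a finite sum in which $w_j(f)$ is a ridge function of rank $k$ determined by the values of $f$ on a fixed finite set $S_j\subset\Omega$. Suppose that $\sum_j|S_j|\le W$.*

(a) *If the direction space of each $w_j(f)$ is independent of $f$, then*

$$\sup_{f\in\Lambda^r}\|f-Gf\|_2\ge c\,W^{-r/(2d-k)} .$$

(b) *If the direction spaces may depend on $f$, and $|S_j|\le m$ for all $j$, where $m\ge1$, then*

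$$\sup_{f\in\Lambda^r}\|f-Gf\|_2\ge c\,(mW)^{-r/(2d-k)} .$$

No continuity of the rules $f\mapsto w_j(f)$ is assumed, and their sizes are unrestricted. For $k=1$ and bounded $m$, part (b) shows that training every parameter of a neuron on its own samples does not improve the order $n^{-r/(2d-1)}$ of (3.5).

**Proof.** Let $0<h\le\frac12$. Let $B_1,\dots,B_N$ be the bumps of Theorem 1 centred at the points of $2h\mathbb Z^d$ in $|y|\le\frac14$. They have disjoint supports, and $N\asymp h^{-d}$. With $a=ch^{r+d/2}$, all the functions

$$f_\varepsilon=a\sum_\nu\varepsilon_\nu B_\nu,\qquad\varepsilon\in\{-1,1\}^N,$$

belong to $\Lambda^r$. Let $\varepsilon$ be uniformly distributed, and put

$$e=f_\varepsilon-Gf_\varepsilon,\qquad Y^2=\mathbb E\|e\|_2^2 .$$

It suffices to bound $Y$ from below.

Let $t_\nu$ be the number of sets $S_j$ that meet the support of $B_\nu$. Then $\sum t_\nu\le W$. So the set $\mathcal N$ of indices with $t_\nu\le2W/N$ has at least $N/2$ elements.

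Put $m_*=1$ in case (a) and $m_*=m$ in case (b). Take $h=c(m_*W)^{-1/(2d-k)}$ with a sufficiently small $c$. If $\nu\in\mathcal N$ and $w$ is a sum of at most $2t_\nu$ ridge functions of rank $k$, Theorem 1 gives

$$\langle w,B_\nu\rangle^2\le CWh^{2d-k}\|w\|_2^2\le\frac{\|w\|_2^2}{4m_*}.$$

For $\zeta=aB_\nu-w$ we have $a=\langle\zeta,B_\nu\rangle+\langle w,B_\nu\rangle$ and $\|w\|_2\le a+\|\zeta\|_2$. Hence

$$\frac a2\le\langle\zeta,B_\nu\rangle+\frac{\|\zeta\|_2}{2\sqrt{m_*}} . \tag{4.1}$$

Let $\partial_\nu e$ be half the difference between the values of $e$ at $\varepsilon_\nu=1$ and at $\varepsilon_\nu=-1$, with the other signs fixed. Only $t_\nu$ units can depend on $\varepsilon_\nu$. Therefore $\partial_\nu e=aB_\nu-w$, where $w$ is a sum of at most $2t_\nu$ ridge functions.

In case (a), the direction spaces of these functions do not depend on $\varepsilon$. So the mean $\mathbb E\,\partial_\nu e=\mathbb E(\varepsilon_\nu e)$ has the same form. By (4.1), its norm is at least $a/3$ for $\nu\in\mathcal N$. Bessel's inequality for the orthonormal system $(\varepsilon_\nu)$ gives

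$$Y^2\ge\sum_{\nu\in\mathcal N}\|\mathbb E(\varepsilon_\nu e)\|_2^2\ge|\mathcal N|a^2/9 .$$

In case (b), use the Walsh expansion $e=\sum_Ae_A\prod_{\nu\in A}\varepsilon_\nu$ (see [23]). Each unit depends on at most $m$ signs, so $e_A=0$ for $|A|>m$. Thus

$$\sum_\nu\mathbb E\|\partial_\nu e\|_2^2=\sum_A|A|\,\|e_A\|_2^2\le mY^2 .$$

Apply (4.1) to $\zeta=\partial_\nu e$, take expectations, and sum over $\mathcal N$. By Cauchy's inequality,

$$\frac{|\mathcal N|a}2\le\mathbb E\Big\langle e,\sum_{\nu\in\mathcal N}\varepsilon_\nu B_\nu\Big\rangle+\frac1{2\sqrt m}\sum_{\nu\in\mathcal N}\mathbb E\|\partial_\nu e\|_2\le\frac32\,|\mathcal N|^{1/2}\,Y .$$

In both cases $Y\ge|\mathcal N|^{1/2}a/3\ge ch^r$, which is the required estimate. □

We can now complete the proof of Theorem 3. Theorem 4(a) with $k=1$ gives the second term in (3.2). The first term is the classical width bound. The range of (3.1) lies in a space of dimension at most $n$. Choose $h\asymp n^{-1/d}$ so that $N\ge2n$. The mean squared distance of $f_\varepsilon$ from that space is then at least $a^2(N-n)\ge ch^{2r}$. Since $\|\cdot\|_2\le C\|\cdot\|_p$ for $p\ge2$, (3.2) follows. □

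The last theorem connects the operators (3.5) with the product operators of [2,3].

**Theorem 5.** *Let $1\le k\le d$, $r>0$ and $n\ge2$. Let $\mathcal E$ be the infimum of $\sup_{f\in\Lambda^r}\|f-Gf\|_\infty$ over all operators*

$$Gf(x)=\sum_{j=1}^n\gamma_jf(x_j)\prod_{l=1}^ks(a_{jl}\cdot x+b_{jl}),$$

*with parameters independent of $f$. Then*

$$c\,n^{-r/(2d-k)}\le\mathcal E\le C\big(n/\log^{2k}n\big)^{-r/(2d-k)} .$$

**Proof.** The lower bound is Theorem 4(a) with $W=n$.

The proof of (3.11) does not use Theorem 2(c). It therefore applies also in dimension one, with the two directions $\pm1$. By (3.12), in every dimension $d'\ge1$ we obtain an operator of the form (3.5) that satisfies (3.11) and has $O(L^{2d'-1}\log^2L)$ terms.

Take the tensor product of one such operator in dimension $d-k+1$ and $k-1$ such operators in dimension one. It has the required form, with $O(L^{2d-k}\log^{2k}L)$ terms. The factors are uniformly bounded, and the coordinate sections of a function in $\Lambda^r$ lie in the corresponding Hölder balls. Repeated use of

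$$\mathrm{Id}-G'\otimes G''=(\mathrm{Id}-G')\otimes\mathrm{Id}+G'\otimes(\mathrm{Id}-G'')$$

bounds the error by $CL^{-r}$. Choosing $L$ as large as the number of terms permits completes the proof. □

**Remark 3.** For $k<d$, Theorem 4(a) remains true if each of the $W$ samples is replaced by an arbitrary functional of $f$ on a fixed set of diameter at most $\delta=W^{-1/(2d-k)}$. This includes local averages of Kantorovich type. In this case $\sum t_\nu\le CW(1+\delta/h)^d$. The quantity $Wh^{2d-k}$ in the proof becomes $W(h+\delta)^dh^{d-k}$, which is small when $h$ is a small multiple of $\delta$.

**Remark 4.** We do not know whether the factor $m$ in Theorem 4(b) can be removed. The case of directions that depend on an unbounded number of samples is therefore not settled here.

## References

[1] Z. Chen, F. Cao, The approximation operators with sigmoidal functions, Comput. Math. Appl. 58 (2009) 758–765.

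[2] G.A. Anastassiou, Multivariate sigmoidal neural network approximation, Neural Netw. 24 (2011) 378–386.

[3] D. Costarelli, R. Spigler, Multivariate neural network operators with sigmoidal activation functions, Neural Netw. 48 (2013) 72–77.

[4] B.F. Logan, L.A. Shepp, Optimal reconstruction of a function from its projections, Duke Math. J. 42 (1975) 645–659.

[5] P.P. Petrushev, Approximation by ridge functions and neural networks, SIAM J. Math. Anal. 30 (1998) 155–189.

[6] P. Borwein, T. Erdélyi, Nikolskii-type inequalities for shift invariant function spaces, Proc. Amer. Math. Soc. 134 (2006) 3243–3246.

[7] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.

[8] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems 2 (1989) 303–314.

[9] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993) 930–945.

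[10] H.N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164–177.

[11] V.E. Maiorov, R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, Adv. Comput. Math. 13 (2000) 79–103.

[12] Z. Fu, Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797 (2026).

[13] J. Li, T. Mao, J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520 (2026).

[14] X. Liu, T. Mao, J. Xu, Optimal neural network approximation via empirical least squares with deterministic samples, arXiv:2608.06687 (2026).

[15] C.K. Chui, X. Li, H.N. Mhaskar, Neural networks for localized approximation, Math. Comp. 63 (1994) 607–623.

[16] C.K. Chui, X. Li, H.N. Mhaskar, Limitations of the approximation capabilities of neural networks with one hidden layer, Adv. Comput. Math. 5 (1996) 233–243.

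[17] K.I. Oskolkov, Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas, Proc. Steklov Inst. Math. 219 (1997) 265–280.

[18] V.N. Konovalov, D. Leviatan, V.E. Maiorov, Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions, J. Approx. Theory 152 (2008) 20–51.

[19] S.M. Carroll, B.W. Dickinson, Construction of neural nets using the Radon transform, in: Proc. Int. Joint Conf. Neural Networks, vol. 1, 1989, pp. 607–611.

[20] E.J. Candès, Harmonic analysis of neural networks, Appl. Comput. Harmon. Anal. 6 (1999) 197–218.

[21] M.R. Hestenes, Extension of the range of a differentiable function, Duke Math. J. 8 (1941) 183–192.

[22] A. Bondarenko, D. Radchenko, M. Viazovska, Well-separated spherical designs, Constr. Approx. 41 (2015) 93–112.

[23] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, New York, 2014.
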